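# Robust Density Estimation by Trimming, Slicing, Tempering and Clipping: A Classification of Local Contamination Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Most theory for robust density estimation bounds the bias caused by contamination. Much less is known about when that bias can be removed. Vandermeulen & Scott asked which assumptions on a target and a contaminating density are necessary and sufficient for recovering the target, and showed that it suffices for the contamination to be flat and maximal on the target's support. We answer their question for all contamination models that share two properties of theirs: the model survives conditioning on a subset of the sample space, and it can explain every observed density. Such a model admits a consistent estimator if and only if it is assembled, along a fixed ordering of the sample space, from four operations: trimming, slicing, tempering and clipping. No continuity or symmetry is assumed. Among the isometry-invariant models on this list, flat contamination is the only one that allows outliers outside the target's support. Every model on the list attains the uncontaminated minimum distance bound for VC classes, divided by the proportion of clean data. Finally, we determine exactly which of these models preserve the learnability of every class of densities.

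## 1 Introduction

A sample intended to come from a target density $f$ often contains a proportion $\varepsilon$ of points from some other density $g$. The data then follow
$$p=(1-\varepsilon)f+\varepsilon g .$$
When $g$ is arbitrary, a total variation error of order $\varepsilon$ is in general unavoidable, however large the sample [1]. Recovering $f$ exactly requires an assumption about $g$, and one would like to know which assumptions can work.

Vandermeulen & Scott [2] formalized this problem. They call any set of pairs $(f,g)$ a *contamination model* and ask when $f$ can be recovered from $p$ and $\varepsilon$. They observe that no family of two or more contaminating densities can be removed from all targets, so a nonparametric assumption has to tie $g$ to $f$. Their Assumption A requires $g$ to be constant on the support of $f$ and no larger elsewhere. Under it, $f$ is obtained by scaling $p$ and slicing off the bottom, and their scaled and projected kernel density estimator (SPKDE) converges to $f$. They show that Assumption A is necessary for this particular transform. This leaves open what other models and transforms exist.

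Other work has mostly studied a fixed estimator or a fixed model. Robust kernel density estimators (KDEs) were constructed by Kim & Scott [3] and Humbert et al. [4]. Liu & Gao [5] and Uppal et al. [6] obtained minimax rates under arbitrary, bounded and smooth contamination. These rates generally retain a bias when $\varepsilon$ is fixed. Ben-David et al. [7] proved that every learnable class can be learned under arbitrary additive contamination, again up to an error of order $\varepsilon$. Patra & Sen [8] and Arias-Castro & Jiang [9] identify a mixture component by taking it to be known or shape constrained and maximizing its weight. We know of no earlier classification of the nonparametric models that permit exact recovery.

The closest mathematical precedents come from the theory of rationing, where claims are split into awards and losses much as $p$ is split into target and contamination. Our conditioning property corresponds to the consistency axiom of that theory. Young [10] gave a parametric representation of the continuous, symmetric, consistent rules for finitely many claimants. Moulin [11] derived a decomposition into priority classes from consistency, scale invariance and two composition axioms. Slicing and clipping are the classical equal-losses and equal-awards rules, and tempering is related to the rules of [12]. Power families also arise in Csiszár's axioms for linear inverse problems [13]. Our setting is a continuum, where we assume neither continuity nor composition. The only source of regularity is the existence of a consistent estimator, and we show that the classification is false without it.

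This paper gives the classification (Theorem 1), a uniqueness property of Assumption A (Corollary 1), and finite sample guarantees for all of the resulting models (Theorems 2 and 3). Except for one short argument, the proofs are deferred to the appendix.

## 2 Contamination Models and Their Classification

Let $\mathcal D$ be the set of probability densities on $\mathbb R^d$ and let $\mathrm{TV}(f,f')=\frac12\|f-f'\|_1$. Relations between functions or sets are understood almost everywhere. We write $|S|$ for Lebesgue measure and call $S$ *positive* if $|S|>0$. As in [2], the proportion $\varepsilon\in(0,1)$ is known and $\beta=1/(1-\varepsilon)$. The observed densities of pairs $(f,g)$ and $(f',g')$ are $p$ and $p'$, with distributions $P$ and $P'$. An estimator is a Borel map from samples to $\mathcal D$.

We consider four properties of a contamination model $\mathcal V\subset\mathcal D\times\mathcal D$.

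- $\mathcal V$ is **decontaminable** if, for every $\varepsilon$, the map $(f,g)\mapsto p$ is injective on $\mathcal V$. We then write $f=R_\varepsilon(p)$. This is the notion of [2].
- $\mathcal V$ is **estimable** if, for every $\varepsilon$, there are estimators $\widehat f_n$, based on $n$ iid samples from $p$, such that $\mathrm{TV}(\widehat f_n,f)\to0$ in probability for each $(f,g)\in\mathcal V$. No rate or uniformity is required.
- $\mathcal V$ is **saturated** if, for every $\varepsilon$, the map $(f,g)\mapsto p$ sends $\mathcal V$ onto $\mathcal D$.
- $\mathcal V$ is **local** if $(f,g)\in\mathcal V$ implies $\big(f1_S/\int_Sf,\ g1_S/\int_Sg\big)\in\mathcal V$ whenever both integrals are nonzero.

An estimable model is clearly decontaminable. Saturation says that the model only specifies how to split $p$ and puts no restriction on $p$ itself. It is what makes the model nonparametric. Locality says that an assumption which holds for a population also holds for the part of it falling in any observation window. Assumption A has both properties.

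### 2.1 Layered Power Models

For $c\in(0,\infty)$ define the following curves in the quadrant $[0,\infty)^2$:
$$
\begin{aligned}
\Gamma_0(c)&=\{(u,v): v\le c,\text{ with equality if }u>0\},\\
\Gamma_a(c)&=\{(u,v): v=cu^a\},\qquad 0<a<\infty,\\
\Gamma_\infty(c)&=\{(u,v): u\le 1/c,\text{ with equality if }v>0\}.
\end{aligned}
$$
For every $a\in[0,\infty]$, put $\Gamma_a(0)=\{v=0\}$ and $\Gamma_a(\infty)=\{u=0\}$.

Fix Borel functions $\tau:\mathbb R^d\to[0,1]$ and $w:\mathbb R^d\to(0,\infty)$, called the *score* and the *weight*. The sets $\{\tau=\theta\}$ are the *layers*. At most countably many layers are positive, and each of these is given an exponent $a_\theta\in[0,\infty]$. A pair of nonnegative functions $(u,v)$ has *level* $(\theta,c)\in[0,1]\times[0,\infty]$ if
$$
v=0\ \text{ on }\{\tau<\theta\},\qquad u=0\ \text{ on }\{\tau>\theta\},\qquad (u(x),v(x))\in\Gamma_{a_\theta}(c\,w(x))\ \text{ on }\{\tau=\theta\}.
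$$
The last condition is vacuous on a null layer. The **layered power model** $\mathcal V(\tau,w,a)$ consists of all pairs of densities that have some level.

Let $\mathcal V_a$ denote the model with a single layer, constant weight and exponent $a$. Reading the support of $f$ as $\{f>0\}$, the model $\mathcal V_0$ is exactly Assumption A. The basic cases are listed below. In the last column, $c$ or $\theta$ is chosen to make the result a density.

| Operation | Model | Assumption | $R_\varepsilon(p)$ |
|---|---|---|---|
| Trimming | no positive layer | outliers have larger scores than inliers | $\beta p\,1_{\{\tau\le\theta\}}$ |
| Slicing | $\mathcal V_0$ | $g$ is maximal wherever $f>0$ | $\max\{\beta p-c,0\}$ |
| Tempering | $\mathcal V_a$, $0<a<\infty$ | $g\propto f^a$ | the solution $f$ of $f+cf^a=\beta p$ |
| Clipping | $\mathcal V_\infty$ | $f$ is maximal wherever $g>0$ | $\min\{\beta p,c\}$ |

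Several familiar assumptions are special cases. A known contaminating density $g_0>0$ is covered by $a=0$ and $w=g_0$. Contamination by a biased sample from the target is the case $a=1$. Tukey's contaminated normal [14], with $f=N(\mu,\Sigma)$ and $g=N(\mu,9\Sigma)$, lies in $\mathcal V_{1/9}$.

We order the levels totally by writing $(\theta,c)\succeq(\theta',c')$ if $\theta<\theta'$, or if $\theta=\theta'$ and $c\ge c'$.

**Lemma 1.** *Every layered power model is local and saturated. If $(u,v)$ and $(u',v')$ have levels $\ell\succeq\ell'$, then $v\ge v'$ on $\{u>u'\}$.*

### 2.2 Necessary and Sufficient Conditions

Lemma 1 suggests the following assumption on a model $\mathcal V$.

**Assumption C.** *For all $(f,g),(f',g')\in\mathcal V$, either $g\ge g'$ on $\{f>f'\}$, or $g'\ge g$ on $\{f'>f\}$.*

Two targets can be told apart on either of the sets $\{f>f'\}$ and $\{f'>f\}$. Assumption C says that the contamination can mask their difference on at most one of them.

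**Proposition 1.** *Under Assumption C, any two pairs in $\mathcal V$ satisfy*
$$
\mathrm{TV}(f,f')\ \le\ \beta\max_{A\in\{\{f>f'\},\,\{f'>f\}\}}|P(A)-P'(A)|\ \le\ \beta\,\mathrm{TV}(p,p').
$$

*Proof.* By symmetry, suppose $g\ge g'$ on $A=\{f>f'\}$. Then $P(A)-P'(A)\ge(1-\varepsilon)\int_A(f-f')=(1-\varepsilon)\mathrm{TV}(f,f')$. ∎

Equality holds when $g=g'$. So under Assumption C, decontamination is as stable as it would be if $g$ were known. Our main result shows that this strong property is necessary even for consistency.

**Theorem 1.** *For a local, saturated contamination model $\mathcal V$, the following are equivalent.*

1. *$\mathcal V$ is estimable.*
2. *$\mathcal V$ satisfies Assumption C.*
3. *$\mathcal V$ is a layered power model.*

*When these hold, $R_\varepsilon:\mathcal D\to\mathcal D$ is $\beta$-Lipschitz, and applying it to a KDE with bandwidth $\sigma\to0$, $n\sigma^d\to\infty$, gives a consistent estimator of the target.*

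The main work is to derive 3 from 1. Consistency gives $R_\varepsilon$ a dense set of continuity points. By cutting pairs into small pieces and rescaling them, we turn any violation of Assumption C into a discontinuity at one of those points. We then show that the rescalings which can be applied to just one part of a pair form a one-parameter group, and this produces the exponent.

The score and weight express prior knowledge about where outliers tend to fall. Without such knowledge, only the exponent remains.

**Corollary 1.** *The local, saturated, estimable models that are invariant under the isometries of $\mathbb R^d$ are exactly the models $\mathcal V_a$, $a\in[0,\infty]$. Assumption A is the only one of them under which the contamination can put mass on $\{f=0\}$.*

In [2], Assumption A is motivated as a noninformative choice. Corollary 1 shows that within this class it is forced as soon as an outlier may fall where the target does not. The limit of the SPKDE is then the only possible transform.

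### 2.3 Other Contamination Models

Estimability cannot be weakened to decontaminability in Theorem 1. In particular, the infinite sample formalism of [2] does not by itself guarantee recovery from data.

**Proposition 2.** *There is a local, saturated, decontaminable model that is not estimable.*

The example trims by a score that depends on the observed density. In the models of Theorem 1, the score is fixed in advance.

Theorem 1 makes no necessity claim for models that are not local, such as those in which $g$ is a blurred copy of $f$. Nor does it make one for unsaturated models, such as parametric mixtures. Proposition 1 and Theorem 2 below apply to such models whenever they satisfy Assumption C.

## 3 Minimum Distance Decontamination

Applying $R_\varepsilon$ to a KDE requires estimating $p$, which can be much rougher than $f$. Under Assumption A, for instance, $g$ may oscillate arbitrarily outside the support of $f$. We now show that only the complexity of the target matters.

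Let $\mathcal F\subset\mathcal D$ be a class of targets, and suppose $\mathcal V_{\mathcal F}=\{(f,g)\in\mathcal V:f\in\mathcal F\}$ is nonempty. Fix versions of the densities in $\mathcal F$, and suppose the sets $\{f>f'\}$, for $f,f'\in\mathcal F$, form a class of VC dimension at most $\nu$, where $\nu\ge1$. For clean data, the minimum distance estimator of Yatracos has expected error $O(\sqrt{\nu/n})$ [15, 16].

We adapt it by fitting the observed distribution on sets generated by the targets alone. Let $(f_j,g_j)_{j\ge1}$ be $L^1$-dense in $\mathcal V_{\mathcal F}$, with observed distributions $P_j$. Let $\mathcal A=\{\{f_i>f_j\}:i,j\ge1\}$, let $\widehat P_n$ be the empirical distribution, and write $\|\mu\|_{\mathcal A}=\sup_{A\in\mathcal A}|\mu(A)|$. Define $\widehat f_n=f_{\hat\jmath}$, where $\hat\jmath$ is the first index that minimizes $\|P_j-\widehat P_n\|_{\mathcal A}$ to within $1/n$. Below, $C$ denotes a universal constant.

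**Theorem 2.** *Let $\mathcal V$ satisfy Assumption C, and let the sample be iid from any density $q$. For every $(f,g)\in\mathcal V_{\mathcal F}$,*
$$
\mathbb E\,\mathrm{TV}(\widehat f_n,f)\ \le\ C\beta\sqrt{\nu/n}\ +\ 2\beta\,\mathrm{TV}\big(q,(1-\varepsilon)f+\varepsilon g\big).
$$

The second term vanishes when the model is correct. Otherwise it bounds the effect of an incorrect $\varepsilon$ or a violated assumption. The first term does not depend on the model, and $\varepsilon$ may exceed $1/2$.

The first term cannot be improved in general. Take $g$ uniform on the unit cube, divide the cube into $k$ pairs of equal cells, and let $f$ equal $1+\eta$ and $1-\eta$ on each pair, in either order. Assumption A holds, $\nu\le 2k$, and $p$ takes the values $1\pm\eta/\beta$. The usual application of Assouad's lemma [16] gives a lower bound of order $\min\{1,\beta\sqrt{k/n}\}$.

### 3.1 Arbitrary Learnable Classes

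Many nonparametric classes have no finite $\nu$. For a general class, let $N_{\mathcal F}(\delta)$ be the least sample size $n\ge1$ at which some estimator, given clean data from any $f\in\mathcal F$, has TV error at most $\delta$ with probability at least $2/3$. Define $N_{\mathcal F}^{\mathcal V,\varepsilon}(\delta)$ in the same way for data from $(1-\varepsilon)f+\varepsilon g$ with $(f,g)\in\mathcal V_{\mathcal F}$. The class is *learnable* if $N_{\mathcal F}(\delta)<\infty$ for all $\delta>0$.

**Theorem 3.** *Let $\mathcal V$ be a layered power model and let $\varepsilon\in(0,1)$.*

1. *If every exponent is at most $1$, then for every class $\mathcal F$ and every $\delta\in(0,1)$,*
$$
N_{\mathcal F}^{\mathcal V,\varepsilon}(\delta)\ \le\ \frac{C\beta^2\log(2\beta)}{\delta^2}\;N_{\mathcal F}\!\left(\frac{\delta^2}{640\,\beta}\right).
$$
2. *If some exponent exceeds $1$, there is a learnable class with $N_{\mathcal F}^{\mathcal V,\varepsilon}(\varepsilon/8)=\infty$.*

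In particular, under Assumption A every learnable class can be learned to arbitrarily small error at any contamination level below one. The error of order $\varepsilon$ in [7] disappears.

The threshold has a simple meaning. In $\mathcal V_a$ with $a<\infty$, the odds that a point of the target's support is an outlier are proportional to $f^{a-1}$. Learnability is therefore always preserved exactly when these odds do not increase with the target density. This makes precise the intuition in [2] that contamination should show itself in low density regions.

## 4 Conclusion

We classified the local, saturated contamination models from which a target density can be consistently estimated. They are the layered power models, and for them consistency already implies Lipschitz stability and the minimum distance bound for VC classes. Those with exponents at most one preserve all learnability. Assumption A is the only isometry-invariant member that admits outliers outside the target's support.

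We have assumed throughout that $\varepsilon$ is known. A saturated model can explain every $p$ at every $\varepsilon$, so estimating $\varepsilon$ requires further restrictions. The estimators of Section 3 are not designed to be computationally efficient, and we do not claim that the polynomial overhead in Theorem 3 is optimal.

## Appendix

### Proofs

**Proof of Lemma 1.** Every curve contains the origin, so restricting a pair to a set preserves its level. Replacing $(u,v)$ by $(\lambda u,\kappa v)$, with $\lambda,\kappa>0$, replaces $c$ by $c\kappa\lambda^{-a}$ if $a<\infty$ and by $c/\lambda$ if $a=\infty$. This proves locality.

For saturation, let $y\ge0$ be integrable and let $0\le m\le\int y$. We find a pair that has a level and satisfies $u+v=y$ and $\int u=m$. Choose $\theta$ with $\int_{\{\tau<\theta\}}y\le m\le\int_{\{\tau\le\theta\}}y$. Put $u=y$ on $\{\tau<\theta\}$ and $u=0$ on $\{\tau>\theta\}$. If the layer $\{\tau=\theta\}$ is null we are done. Otherwise, for $x$ in the layer, $\Gamma_{a_\theta}(cw(x))$ contains exactly one point with coordinate sum $y(x)$. Its first coordinate moves continuously from $y(x)$ to $0$ as $c$ runs over $[0,\infty]$. Dominated convergence and the intermediate value theorem give the required $c$. Taking $y=p$ and $m=1-\varepsilon$ proves saturation.

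Finally, let $(\theta,c)\succeq(\theta',c')$ and consider a point with $u>u'$ and $v'>0$. There $\theta'\le\tau\le\theta$, so $\theta=\theta'=\tau$, and then $0<c'\le c<\infty$. If $a_\theta=0$, then $v=cw\ge c'w\ge v'$. If $0<a_\theta<\infty$, then $v=cwu^{a_\theta}\ge c'w(u')^{a_\theta}=v'$. The case $a_\theta=\infty$ cannot occur, since it would give $u'=1/(c'w)\ge u$. ∎

**Proof of Theorem 1.** Lemma 1 shows that 3 implies 2. Under 2, Proposition 1 and saturation show that $R_\varepsilon$ is defined on all of $\mathcal D$ and is $\beta$-Lipschitz. A KDE whose kernel is a density is $L^1$-consistent for every $p$ when $\sigma\to0$ and $n\sigma^d\to\infty$ [17]. This gives 1 and the last sentence of the theorem.

It remains to show that 1 implies 3. Assume that $\mathcal V$ is local, saturated and estimable.

*Step 1: unnormalized pairs.* A **state** is a pair $(u,v)$ of nonnegative integrable functions such that $u=0$, or $v=0$, or $(u/\int u,\,v/\int v)\in\mathcal V$. Its *total* is $u+v$ and its *mass* is $\int u$. Locality, saturation and decontaminability give two facts.

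**(S1)** If $(u,v)$ is a state, so is $(\lambda u1_S,\kappa v1_S)$ for all $\lambda,\kappa\ge0$ and all measurable $S$.

**(S2)** For each integrable $y\ge0$ and each $m\in[0,\int y]$, exactly one state has total $y$ and mass $m$.

Write $U(y,m)$ for the first coordinate of the state in (S2).

**Lemma 2.** *(i) Two states with the same total satisfy $u\le u'$ or $u\ge u'$. Hence $U(y,m)$ is nondecreasing in $m$, and $\|U(y,m)-U(y,m')\|_1=|m-m'|$.*

*(ii) Let $(u,v)$ be a state, and let $y\ge0$ be integrable and equal to $u+v$ on $S$. Then some state with total $y$ agrees with $(u,v)$ on $S$.*

*Proof.* (i) Suppose $\{u>u'\}$ and $\{u<u'\}$ are both positive. Since Lebesgue measure has no atoms, they have positive subsets over which $|u-u'|$ has the same integral. Restricting to the union of these subsets gives two different states with the same total and mass, contradicting (S2).

(ii) By (i), $m\mapsto\int_SU(y,m)$ is continuous and runs from $0$ to $\int_Sy$. Choose $m$ at which it equals $\int_Su$, and apply (S2) to the restrictions to $S$. ∎

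*Step 2: continuity points.* Call a total $y$ **regular** if $y'\mapsto U(y',t\int y')$ is $L^1$-continuous at $y$ for every rational $t\in(0,1)$. The next lemma uses the classical observation that a consistently estimable functional is of the first Baire class (cf. [18]).

**Lemma 3.** *The regular totals are dense among the nonnegative integrable functions.*

*Proof.* Fix $t$ and take consistent estimators for $\varepsilon=1-t$. The map $F_n(p)=\mathbb E_p\widehat f_n\in L^1$ satisfies
$$\|F_n(p)-F_n(p')\|_1\le\|p^{\otimes n}-p'^{\otimes n}\|_1\le n\|p-p'\|_1 .$$
By saturation and consistency, $F_n(p)\to R_\varepsilon(p)$ for every $p\in\mathcal D$. Thus $y\mapsto U(y,t\int y)$ is the pointwise limit of the continuous maps $y\mapsto t(\int y)F_n(y/\int y)$, which we set to zero at $y=0$.

By Baire's theorem, a pointwise limit of continuous maps from a complete metric space to a separable metric space is continuous at every point of a dense $G_\delta$ set [19, Theorem 24.14]. Intersect these sets over rational $t$. ∎

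*Step 3: states do not cross.* Two states **cross** if $\{u>u',v<v'\}$ and $\{u<u',v>v'\}$ are both positive.

**Lemma 4.** *No two states cross.*

*Proof.* Suppose they do, and call the two sets $A_1$ and $A_2$. We will repeatedly shrink them to positive subsets, starting with subsets of finite measure. We have $u,v'>0$ on $A_1$ and $u',v>0$ on $A_2$.

If $u/(u+v)$ equals a single constant on $A_1\cup A_2$, call $(u,v)$ *proportional*. The constant then lies in $(0,1)$. Otherwise, shrink $A_1$ and $A_2$ until this ratio takes values in disjoint closed intervals on them, and call $(u,v)$ *transverse*. Do the same for $(u',v')$.

Choose $x_i\in A_i$ at which all these relations hold and at which the value of $(u,v,u',v')$ lies in its essential range on $A_i$. Almost every point qualifies. Write $u_i=u(x_i)$, and similarly for the other functions. Then
$$u_1u_2'>u_2u_1',\qquad v_1v_2'<v_2v_1' .$$
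For a transverse state, the two values $(u_1,v_1)$ and $(u_2,v_2)$ are linearly independent.

These inequalities, linear independence and proportionality all persist when the four functions are multiplied by positive constants. Rescale so that $u_1+u_2=u_1'+u_2'$ and $v_1+v_2=v_1'+v_2'$. The inequalities become $u_1>u_1'$ and $v_1<v_1'$. Multiplying $v$ and $v'$ by a common constant, we arrange that $v_1'-v_1=u_1-u_1'$. Therefore
$$
y_i:=u_i+v_i=u_i'+v_i'>0\quad(i=1,2),\qquad u_1-u_1'=u_2'-u_2=:3\eta>0 .
$$

Let $\delta\in(0,\eta)$ be small. The constants in $O(\cdot)$ below depend only on the eight numbers $u_i,v_i,u_i',v_i'$. Shrink $A_i$ so that on it the four functions are within $\delta$ of their values at $x_i$. By Lemma 3, take a regular $y$ close in $L^1$ to $y_11_{A_1}+y_21_{A_2}$, and shrink again so that $|y-y_i|\le\delta$ on $A_i$.

We claim that, if $\delta$ is small enough, then for every rational $t\in(0,1)$ the function $z=U(y,t\int y)$ satisfies
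$$
z\ge u_1-\eta\ \text{ on }A_1\qquad\text{or}\qquad z\le u_2+\eta\ \text{ on }A_2. \tag{1}
$$
If not, there are positive sets $E_i\subset A_i$ of equal measure with $z<u_1-\eta$ on $E_1$ and $z>u_2+\eta$ on $E_2$. In each of the two cases we construct totals $y^k\to y$ in $L^1$. By regularity, $z^k:=U(y^k,t\int y^k)$ converges to $z$, and this will give a contradiction.

Suppose first that $(u,v)$ is transverse. Partition $E_1$ and $E_2$ into finitely many positive sets $E_{1j}$ and $E_{2j}$, with $|E_{1j}|=|E_{2j}|$, on each of which $u$, $v$ and $y$ oscillate by at most $1/k$. This is done by partitioning each set separately and refining to match the measures. Pick one point in $E_{1j}$ and one in $E_{2j}$, and solve $\lambda_ju+\kappa_jv=y$ at these two points. This system is an $O(\delta)$ perturbation of a nonsingular system with solution $(1,1)$, so $\lambda_j,\kappa_j=1+O(\delta)>0$.

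Let $y^k=\lambda_ju+\kappa_jv$ on $E_{1j}\cup E_{2j}$, and $y^k=y$ elsewhere. Then $y^k\to y$. By (S1) and Lemma 2(i), either $z^k\ge\lambda_ju$ throughout $E_{1j}\cup E_{2j}$, or $z^k\le\lambda_ju$ throughout it. In the first case $z^k-z\ge\eta-O(\delta)$ on $E_{1j}$. In the second, $z-z^k\ge\eta-O(\delta)$ on $E_{2j}$. Summing over $j$ gives $\|z^k-z\|_1\ge\eta|E_1|/2$ for every $k$, a contradiction.

Suppose instead that $(u,v)$ is proportional. On $A=A_1\cup A_2$, write $r=u+v$ and $u=\rho r$, with $\rho$ constant. By (S1), $(\alpha r1_S,\gamma r1_S)$ is a state for all constants $\alpha,\gamma\ge0$ and all $S\subset A$. By (S2) we obtain:

(†) If the total of a state is a constant multiple of $r$ on $S\subset A$, then so is each of its coordinates.

We have $y/r=1+O(\delta)$ on $A$. Choose $y^k\to y$ such that, on $A$, the ratio $y^k/r$ takes finitely many values, all of the form $1+O(\delta)$. By (†), on each positive level set $S_j$ of this ratio the state $(z^k,y^k-z^k)$ equals $(\alpha_jr,\gamma_jr)$, with $\alpha_j+\gamma_j=1+O(\delta)$.

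We cannot have $\alpha_i>\alpha_j$ and $\gamma_i<\gamma_j$. If we did, multiplying the second coordinate by $(\alpha_i-\alpha_j)/(\gamma_j-\gamma_i)$ would give a state violating (†) on $S_i\cup S_j$. Hence
$$|\alpha_i-\alpha_j|\le|(\alpha_i+\gamma_i)-(\alpha_j+\gamma_j)|=O(\delta).$$
So $z^k/r$, and in the limit $z/r$, has essential oscillation $O(\delta)$ on $A$. But $z/r\le\rho-\eta/y_1+O(\delta)$ on $E_1$, while $z/r\ge\rho+\eta/y_2-O(\delta)$ on $E_2$. This contradiction proves (1).

The same argument for $(u',v')$, with the indices exchanged, gives
$$
z\ge u_2+2\eta\ \text{ on }A_2\qquad\text{or}\qquad z\le u_1-2\eta\ \text{ on }A_1. \tag{2}
$$
By (1) and (2), either $z\ge u_1-\eta$ on $A_1$ or $z\le u_1-2\eta$ on $A_1$. So for rational $t$, the average of $U(y,t\int y)$ over $A_1$ avoids the interval $(u_1-2\eta,u_1-\eta)$. This average is continuous in $t\in[0,1]$. It starts at $0<u_1-2\eta$ and ends at a value at least $y_1-\delta>u_1-\eta$, which is impossible. ∎

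We record a consequence. For any two states,
$$
\{u>0,\ v'>0\}\text{ is positive}\quad\Longrightarrow\quad\{u=0<u',\ v'=0<v\}\text{ is null}. \tag{3}
$$
Otherwise $(u,v)$ would cross $(\lambda u',v'/\lambda)$ for small $\lambda>0$.

*Step 4: the power law.* Say that a positive set $B$ **carries the law** $(a,w)$ if the states supported on $B$ are exactly the integrable pairs supported on $B$ that take values in $\Gamma_a(cw(x))$ for some constant $c\in[0,\infty]$. By Lemma 1 and its proof, the latter family also satisfies (S2) for totals supported on $B$. So either inclusion between the two families implies equality. A law carried by $B$ is also carried by its positive subsets.

Suppose a pair obeys a law and neither coordinate is the zero function. Then $0<c<\infty$. We have $v>0$ on $\{u>0\}$ if $a<\infty$, and $u>0$ on $\{v>0\}$ if $a=\infty$. Hence, for such a pair,
$$
\{u>0,\ v>0\}\text{ is positive, and the values on any positive subset of it determine }c. \tag{4}
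$$

**Lemma 5.** *The law carried by a set is unique, up to multiplying $w$ by a constant. If each of $B_1\subset B_2\subset\cdots$ carries a law, so does their union.*

*Proof.* Let $B$ carry $(a,w)$. Take a positive $S\subset B$ of finite measure on which $w$ is bounded above and away from zero. There is a state supported on $S$ with both coordinates positive there. Split $S$ into two positive parts. By (4), multiplying this state by $(\lambda,\kappa)\in(0,\infty)^2$ on just one part gives a state if and only if $(\lambda,\kappa)\in\Gamma_a(1)$. This determines $a$. The state then determines $w$ on $S$ up to a constant, and such sets $S$ exhaust $B$.

For the second claim, uniqueness lets us normalize the laws on the $B_k$ to be restrictions of a single $(a,w)$. Take a state supported on the union. If one coordinate is zero, it obeys the law with $c\in\{0,\infty\}$. Otherwise (4) shows that its restrictions to $B_k$ have the same constant $c$ for all large $k$. ∎

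Call a positive set $I$ an **overlap set** if some state has both coordinates positive on $I$.

**Lemma 6.** *Every overlap set carries a law. If two overlap sets have positive intersection, their union is an overlap set.*

*Proof.* Let $(u,v)$ be a state with both coordinates positive on $I$ and zero elsewhere. Split $I$ into positive sets $Z$ and $J$. By Lemma 5 it suffices to show that $J$ carries a law, since we can then let $Z$ decrease to a null set.

Write each state supported on $I$ as $(\alpha u,\gamma v)$, and call the function $(\alpha,\gamma)$ its *multiplier*. Order $[0,\infty)^2$ coordinatewise, and call a totally ordered subset a *chain*. We first note:

(‡) The essential range of any multiplier is a chain.

Indeed, if the range contained points with $\alpha_1>\lambda>\alpha_2$ and $\gamma_1<\kappa<\gamma_2$, the state would cross $(\lambda u,\kappa v)$. The same argument applies when $(u,v)$ is replaced by any other state with both coordinates positive on $I$.

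Let $\mathcal S$ be the set of multipliers equal to $(1,1)$ on $Z$. By Lemma 2(ii), every nonnegative integrable function on $J$ is the total there of some member of $\mathcal S$.

Two members of $\mathcal S$ agree wherever their totals agree. Otherwise we would have, say, $\alpha>\alpha'$ and $\gamma<\gamma'$ on a positive set. For $\lambda>1$ close to $1$, it would follow that $\alpha>\lambda\alpha'$ and $\gamma<\gamma'/\lambda$ on a positive set. The reverse strict inequalities hold on $Z$, contradicting Lemma 4.

It follows that members of $\mathcal S$ can be pasted. Given two members and $E\subset J$, take the member whose total is that of the first on $E$ and that of the second on $J\setminus E$. It agrees with the first on $E$ and with the second on $J\setminus E$.

Let $\Gamma$ be the closure of the union of the essential ranges on $J$ of the members of $\mathcal S$. If two members had incomparable essential values, we could paste them on disjoint positive sets where they are close to those values, contradicting (‡). Hence $\Gamma$ is a closed chain.

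For each rational $N\ge0$, consider the member with total $N(u+v)$ on $J$. Fix a point of $J$ at which all of these members have the stated totals and take values in $\Gamma$. Let $\rho\in(0,1)$ be the value of $u/(u+v)$ at that point. The map $L(\alpha,\gamma)=\rho\alpha+(1-\rho)\gamma$ is bi-Lipschitz on any chain, and $L(\Gamma)$ contains every rational $N\ge 0$. Since $\Gamma$ is closed, $L$ is a homeomorphism of $\Gamma$ onto $[0,\infty)$. In particular, $\Gamma$ is a *maximal* chain, because a point comparable with all of $\Gamma$ must equal the point of $\Gamma$ with the same value of $L$.

Every measurable $(\alpha,\gamma):J\to\Gamma$ with $\alpha u+\gamma v$ integrable belongs to $\mathcal S$, once extended by $(1,1)$ on $Z$. To see this, take the member of $\mathcal S$ with the same total. It also takes values in $\Gamma$, and comparable points with the same value of $\alpha u(x)+\gamma v(x)$ coincide.

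Next we show that $G=\Gamma\cap(0,\infty)^2$ is a group under coordinatewise multiplication. It contains $(1,1)$. Let $\xi,\zeta\in G$ and $\omega\in\Gamma$, and split $J$ into positive sets $J_1$ and $J_2$. By the previous paragraph, one member of $\mathcal S$ equals $\xi$ on $J_1$ and $\omega$ on $J_2$, and another equals $\zeta$ on $J_1$ and $(1,1)$ on $J_2$. Apply (‡) to the first, using the second as the reference state. This shows that $\xi/\zeta$ is comparable with $\omega$. As $\omega$ was arbitrary, maximality gives $\xi/\zeta\in G$.

Thus $\log G$ is a subgroup of $\mathbb R^2$ that is totally ordered and contains an arc through the origin. It cannot contain two linearly independent vectors, since the lattice they generate would meet the open quadrant $(0,\infty)\times(-\infty,0)$. So it is a full line, with some slope $a\in[0,\infty]$. Equivalently, $G=\Gamma_a(1)\cap(0,\infty)^2$. A point on either axis is comparable with all of $G$ only if it lies in $\Gamma_a(1)$. Hence $\Gamma\subset\Gamma_a(1)$, and equality holds by maximality.

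Put $w=v/u^a$ if $a<\infty$, and $w=1/u$ if $a=\infty$. We have shown that every integrable pair supported on $J$ with values in $\Gamma_a(w(x))$ is a state. By (S1) the same holds for $\Gamma_a(cw(x))$ with $0<c<\infty$, and the cases $c\in\{0,\infty\}$ hold by definition. So $J$ carries $(a,w)$, which proves the first claim.

Now let $I$ and $I'$ be overlap sets with positive intersection. By Lemma 5, their laws may be taken to be restrictions of a single $(a,w)$. Choose states $s$ and $s'$ with both coordinates positive on $I$ and $I'$ respectively, rescaled so that both have $c=1$. Let $s''$ equal $s$ on $I$, $s'$ on $I'\setminus I$, and zero elsewhere. By Lemma 2(ii), some state has the same total as $s''$ and agrees with $s$ on $I$. Its restriction to $I'$ has $c=1$, by (4) applied on $I\cap I'$. A point of $\Gamma_a(w(x))$ is determined by its coordinate sum, so this state equals $s''$. Hence $I\cup I'$ is an overlap set. ∎

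*Step 5: the score.* Fix a strictly positive density $y$. For $m\in[0,1]$, let $(u_m,v_m)$ be the state with total $y$ and mass $m$, and let $I_m=\{u_m>0,v_m>0\}$. The function
$$h(m,m')=\int\min(u_m,v_{m'})$$
is continuous. So $K=\{m:h(m,m)=0\}$ is closed, and it contains $0$ and $1$. For $m\in K$ we have $u_m=y1_{S_m}$, where the sets $S_m$ increase and $\int_{S_m}y=m$. Call the components of $[0,1]\setminus K$ *gaps*.

Let $K_0$ be a countable dense subset of $K$ that contains $0$, $1$ and the endpoints of all gaps. Using nested versions of $S_m$ for $m\in K_0$, with $S_1=\mathbb R^d$, define
$$\tau(x)=\inf\{m\in K_0:x\in S_m\}\in K .$$
Then $\{\tau\le m\}=S_m$ for every $m\in K$. This is immediate if $m=1$ or $m$ is the left endpoint of a gap. Otherwise it follows by approximating $m$ from the right in $K_0$. Consequently the positive layers of $\tau$ are exactly the sets $B=S_{m_1}\setminus S_{m_0}$, where $(m_0,m_1)$ is a gap.

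We show that each such $B$ carries a law. Fix $m_0<l<r<m_1$. Since $h$ is continuous and positive on the diagonal of $[l,r]^2$, there are $l=t_1<\dots<t_k=r$ with $h(t_i,t_{i+1})>0$. By monotonicity, the set
$$\{u_{t_i}>0,\ v_{t_{i+1}}>0\}=I_{t_i}\cap I_{t_{i+1}}$$
is positive. By Lemma 6, $\bigcup_iI_{t_i}$ is an overlap set. Also, by (3), each set $\{u_{t_i}=0,\ v_{t_{i+1}}=0\}$ is null. So almost every point of $H=\{u_r>0,v_l>0\}$ lies in some $I_{t_i}$, namely for the first $i$ with $u_{t_i}>0$ at that point. The set $H$ contains $I_l$, so it is positive and carries a law. As $l\downarrow m_0$ and $r\uparrow m_1$, the sets $H$ increase to $B$. By Lemma 5, $B$ carries a law.

These laws define the exponents, and the weight on the positive layers. Put $w=1$ elsewhere.

It remains to show that each $(f,g)\in\mathcal V$ has a level. Let $\theta$ be the essential supremum of $\tau$ on $\{f>0\}$. Then $f=0$ on $\{\tau>\theta\}$. If the layer $\{\tau=\theta\}$ is positive, the restriction of $(f,g)$ to it obeys its law. So we only need $g=0$ on $\{\tau<\theta\}$.

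Suppose this fails. Then for some $t<\theta$, the set $S=\{\tau\le t\}$ satisfies $\int_Sg>0$ and $\int_{S^c}f>0$. Moreover $S=S_m$ for $m=\max(K\cap[0,t])$, so $(y1_S,y1_{S^c})$ is a state. Apply (3) to this state and $(f,g)$, in both orders. We find that $f>0$ on $S\cap\{g>0\}$ and that $g>0$ on $S^c\cap\{f>0\}$. Hence the overlap set $I=\{f>0,g>0\}$ meets both $S$ and $S^c$ in positive sets. The restriction of $(y1_S,y1_{S^c})$ to $I$ then has two nonzero coordinates with disjoint supports. Since $I$ carries a law, this contradicts (4).

Thus $\mathcal V\subset\mathcal V(\tau,w,a)$. The first model is saturated and the second is decontaminable, so they are equal. This completes the proof of Theorem 1. ∎

**Proof of Corollary 1.** Each $\mathcal V_a$ has the stated properties. Conversely, by Theorem 1, a model with these properties has the form $\mathcal V(\tau,w,a)$.

Let $T(x)=z-x$ be a point reflection, let $S=\{\tau\le t\}$, and let $y$ be a strictly positive density. The pair $(y1_S,y1_{S^c})$ is a state for every such $y$. By invariance, so is $(y1_{TS},y1_{(TS)^c})$. By Lemma 2(i), one of $S$ and $TS$ contains the other. Since $T$ is an involution, they are equal. Every translation is a product of two point reflections, so $S$ is translation invariant, and hence null or conull. Therefore $\tau$ is constant.

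Now $\mathbb R^d$ carries both $(a,w)$ and $(a,w\circ T)$. By Lemma 5, $w\circ T=cw$ for a constant $c>0$, and applying $T$ twice gives $c=1$. So $w$ is translation invariant, and hence constant. The last claim follows from the definitions of the curves. ∎

**Proof of Proposition 2.** For $y\ge0$, let $\Pi(y)$ be the union of those level sets $\{y=t\}$, $t>0$, that are positive. There are at most countably many. It follows that $\Pi(\lambda y1_S)=\Pi(y)\cap S$ for $\lambda>0$, and that $\Pi(u+v)=\Pi(u)\cup\Pi(v)$ when $uv=0$.

Let $\chi:\mathbb R^d\to(0,1)$ be a strictly increasing function of the first coordinate, and put $\tau_y=\chi+1_{\Pi(y)}$. Let $\mathcal V$ consist of the pairs such that, for some $\theta$, $g=0$ on $\{\tau_{f+g}\le\theta\}$ and $f=0$ on $\{\tau_{f+g}>\theta\}$.

The identities for $\Pi$ show that $\mathcal V$ is local. They also show that $\tau_{f+g}=\tau_p$ for every $\varepsilon$ whenever $fg=0$. The level sets of $\tau_p$ are null, so each $p$ has exactly one such splitting for each $\varepsilon$. Hence $\mathcal V$ is saturated and decontaminable.

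Take unit cubes $Q_1$ and $Q_2$ with $\sup_{Q_1}\chi<\inf_{Q_2}\chi$. Let $h$ be a density that is positive exactly on $Q_2$ and has $\Pi(h)=\emptyset$. Both $(1_{Q_1},1_{Q_2})$ and $(h,1_{Q_1})$ lie in $\mathcal V$, and together they violate Assumption C. By Theorem 1, $\mathcal V$ is not estimable. ∎

**Proof of Theorem 2.** Let $Q$ be the distribution with density $q$. For every $j$, Proposition 1 and the choice of $\hat\jmath$ give
$$
\begin{aligned}
\mathrm{TV}(\widehat f_n,f_j)&\le\beta\|P_{\hat\jmath}-P_j\|_{\mathcal A}\\
&\le\beta\big(2\|P_j-\widehat P_n\|_{\mathcal A}+1/n\big)\\
&\le\beta\big(2\,\mathrm{TV}(P_j,Q)+2\|Q-\widehat P_n\|_{\mathcal A}+1/n\big).
\end{aligned}
$$
Let $(f_j,g_j)$ approach $(f,g)$ and take expectations. The result follows from the bound $\mathbb E\|Q-\widehat P_n\|_{\mathcal A}\le C\sqrt{\nu/n}$, valid for any countable class of VC dimension at most $\nu$ [16]. ∎

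**Proof of Theorem 3, part 1.** We need a version of Proposition 1 whose test set uses only approximations of the two targets. For a level $\ell=(\theta,c)$ and $r>0$, define
$$
\phi_\ell(x,r)=\begin{cases}0,&\tau(x)<\theta,\\ c\,w(x)\,r^{a_\theta},&\tau(x)=\theta,\\ \infty,&\tau(x)>\theta,\end{cases}
$$
taking $a_\theta=1$ on null layers. We suppress $x$ from the notation.

The function $\phi_\ell(r)$ is nondecreasing in $r$ and in $\ell$. Since the exponents are at most one, $\phi_\ell(r)/r$ is nonincreasing in $r$. A pair $(u,v)$ of level $\ell$ satisfies $v=\phi_\ell(u)$ on $\{u>0\}$, and $v\le\phi_\ell(r)$ whenever $r>0$ and $r\ge u$.

Fix $\eta\in(0,1]$. Put $\psi_\ell(r)=\min\{r,\eta\phi_\ell(r)\}$ and $\psi_\ell(0)=0$. This function is nondecreasing. It is also $1$-Lipschitz, because $\psi_\ell(r)/r$ is nonincreasing and at most one. For densities $h$ and $h'$, define
$$E(h,h',\ell)=\{h-h'>\psi_\ell(h)\}.$$

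**Lemma 7.** *Let $(f,g),(f',g')\in\mathcal V$, and put $v=(\beta-1)g$ and $v'=(\beta-1)g'$. Suppose $(f,v)$ and $(f',v')$ have levels $\ell\succeq\ell'$. For any densities $h$ and $h'$, the set $E=E(h,h',\ell')$ satisfies*
$$
\mathrm{TV}(f,f')\le\beta\big(P(E)-P'(E)\big)+\eta\beta+\frac5\eta\big(\|f-h\|_1+\|f'-h'\|_1\big).
$$

*Proof.* Let $e=|f-h|+|f'-h'|$. Outside $E$,
$$f-f'\le\psi_{\ell'}(h)+e\le\psi_{\ell'}(f)+2e\le\psi_\ell(f)+2e\le\eta v+2e .$$
On $E$ we have $h>h'$, so $f'-f\le e$. Therefore
$$
\int_E(f-f')=\mathrm{TV}(f,f')-\int_{E^c}(f-f')_+-\int_E(f'-f)_+\ \ge\ \mathrm{TV}(f,f')-\eta\beta-3\int e .
$$

On $E\cap\{f>f'\}$, Lemma 1 gives $v\ge v'$. On $E\cap\{f\le f'\}$ we have $\psi_{\ell'}(h)<h$, so
$$\eta\phi_{\ell'}(h)=\psi_{\ell'}(h)<h-h'\le\min\{h,e\}.$$
On that set we also have $f'\le h+e$, and hence
$$v'\le\phi_{\ell'}(h+e)\le(1+e/h)\,\phi_{\ell'}(h)\le2e/\eta .$$
Thus $\int_E(v-v')\ge-(2/\eta)\int e$. Add the two bounds and use $\beta p=f+v$ and $\beta p'=f'+v'$. ∎

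Set $\eta=\delta/(4\beta)$, $\delta_0=\delta^2/(640\beta)$ and $m=N_{\mathcal F}(\delta_0)$, which we may assume finite. We first form a list of densities by the subsampling device of [7]. Draw $\lceil24\beta m\rceil$ points and run the clean estimator on every subsequence of length $m$. The resulting list $\mathcal H$ has size $L\le(70\beta)^m$.

By Chebyshev's inequality, at least $3m$ of the points are clean, except with probability at most $24/21^2$. In that event the clean points contain three independent samples of size $m$. So with probability at least $1-24/21^2-3^{-3}>0.9$, some member of $\mathcal H$ is within $\delta_0$ of $f$ in TV. Condition on such a list.

Fix a countable dense subset of $\mathcal V$, and for each member $(f_j,g_j)$ fix a level $\ell_j$ of $(f_j,(\beta-1)g_j)$. Call the member a *candidate* if $f_j$ is within $2\delta_0$ of $\mathcal H$ in TV. Let
$$\mathcal E=\{E(h,h',\ell_j):h,h'\in\mathcal H,\ j\ge1\}.$$
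This class is a union of at most $L^2$ nested families. If it shatters $k$ points, then $2^k\le L^2(k+1)$. So its VC dimension is at most $Cm\log(2\beta)$.

Draw $n$ fresh points, and output the target of the first candidate that minimizes $\|P_j-\widehat P_n\|_{\mathcal E}$ to within $1/n$. (If there is no candidate, output any fixed density.) By Lemma 7, any two candidates satisfy
$$
\mathrm{TV}(f_i,f_j)\le\beta\|P_i-P_j\|_{\mathcal E}+\eta\beta+40\delta_0/\eta=\beta\|P_i-P_j\|_{\mathcal E}+\delta/2 .
$$
The true pair is a limit of candidates. As in the proof of Theorem 2, it follows that
$$\mathrm{TV}(\widehat f,f)\le\beta\big(2\|P-\widehat P_n\|_{\mathcal E}+1/n\big)+\delta/2 .$$
Take $n\ge C\beta^2\delta^{-2}m\log(2\beta)$. By the VC bound and Markov's inequality, the right side is at most $\delta$ with probability at least $0.9$. The overall success probability exceeds $2/3$. ∎

**Proof of Theorem 3, part 2.** The idea is that, when an exponent exceeds one, spikes of negligible target mass can carry nearly all of the contamination.

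Take a positive layer with exponent $a>1$. Within it, choose a positive set $S$ of finite measure on which $w$ is bounded above and away from zero. Let $q$ be the uniform density on $S$. Let $r$ equal $q/2$ on one half of $S$, $-q/2$ on the other half, and zero elsewhere. Define
$$f^\pm=q\pm\varepsilon r,\qquad g^\pm=q\mp(1-\varepsilon)r .$$
These densities are bounded above and away from zero on $S$. They satisfy $(1-\varepsilon)f^\pm+\varepsilon g^\pm=q$ and $\mathrm{TV}(f^+,f^-)=\varepsilon/2$.

Fix a sign and an integer $k\ge1$. Partition $S$ into $k$ cells of equal $g^\pm$-mass, and each cell into $M$ subcells of equal $g^\pm$-mass. Let $T$ be a union of one subcell from each cell. Then $\widetilde g_T=Mg^\pm1_T$ is a density, and $|T|=O(1/M)$ uniformly in $T$.

Define a pair $(u,v)$ supported on $S$, with $u=f^\pm$ on $S\setminus T$, as follows.

- If $a<\infty$, fix $b\in(1/a,1)$. Put $u=M^b(g^\pm/w)^{1/a}$ on $T$, and $v=M^{1-ab}wu^a$ on $S$. Then $\|u-f^\pm\|_1=O(M^{b-1})$ and $\|v-\widetilde g_T\|_1=O(M^{1-ab})$.
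- If $a=\infty$, put $u=\sqrt M/w$ on $T$, and $v=\widetilde g_T$. For large $M$ this pair obeys the law with $c=M^{-1/2}$, and $\|u-f^\pm\|_1=O(M^{-1/2})$.

Normalizing gives a pair $(f_T,g_T)\in\mathcal V$. Choose $M=M(k)$ so large that $\mathrm{TV}(f_T,f^\pm)\le1/k$ and $\mathrm{TV}(g_T,\widetilde g_T)\le1/k$ for all $T$.

Let $\mathcal F$ consist of all the $f_T$, over both signs and all $k$. Each $k$ contributes finitely many densities, all within $1/k$ of $\{f^+,f^-\}$. So $\mathcal F$ is totally bounded, and hence learnable [15].

Now fix $n$, and choose $T$ uniformly at random. A point from $\widetilde g_T$ is generated by picking a uniformly random cell and then sampling within its selected subcell. In a sample of size $n$ from $(1-\varepsilon)f^\pm+\varepsilon\widetilde g_T$, two contaminating points pick the same cell with probability at most $n^2/k$. When the cells are distinct, averaging over $T$ makes these points independent draws from $g^\pm$ conditioned on their cells. So the averaged law of this sample is within $n^2/k$ of $q^{\otimes n}$ in TV. The averaged law of $n$ samples from $(1-\varepsilon)f_T+\varepsilon g_T$ is therefore within $(n^2+n)/k$ of $q^{\otimes n}$.

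Suppose an estimator based on $n$ samples had error at most $\varepsilon/8$ with probability at least $2/3$ throughout $\mathcal V_{\mathcal F}$. Let $k\to\infty$. Under $q^{\otimes n}$, the estimator would lie within $\varepsilon/5$ of $f^+$ with probability at least $2/3$, and likewise for $f^-$. These two events are disjoint, which is a contradiction. ∎
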